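\documentclass[11pt, conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\title{Foiling an Eavesdropper without Channel Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two nodes that share a secret key and a public link play a repeated zero-sum game against an eavesdropper who sees the message and all past symbols. Cuff characterized the payoff they can guarantee when the source is memoryless. The existing achievability proofs synthesize a memoryless channel, and they rest on soft covering lemmas.

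We give a short, self-contained proof of this theorem, for finite alphabets and all nonnegative rates, in which no channel is synthesized. The key is made just short enough that the eavesdropper could identify it after the game is over. As a result, outside an event of small probability, no transcript is more likely than in a memoryless system by more than a subexponential factor. One Chernoff bound then covers every attack. The encoder is deterministic, and the payoff is obtained with high probability as well as in expectation.
\end{abstract}

\section{Introduction}
\label{section introduction}

Suppose that a controller must direct a remote agent over a link that an opponent can read. The controller and the agent hold some secret key, perhaps too little to encrypt everything. The opponent watches the system run, and each symbol he sees tells him something about the key, which he can use in his next move. How well can the system do? And how much must be proved about the opponent's knowledge in order to certify that performance? The first question has a known answer. This paper concerns the second.

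Shannon \cite{shannon} determined how much key is needed for perfect secrecy. Yamamoto \cite{yamamoto} studied shorter keys, measuring secrecy by the distortion of the eavesdropper. Cuff let the eavesdropper observe the past, first for lossless communication \cite{cuff-partial} and then for a general payoff function \cite{cuff-foil}. The main theorem of \cite{cuff-foil} is a single-letter formula for the best guaranteed payoff. Its achievability half is sketched there as a combination of empirical coordination and channel synthesis \cite{cuff-synthesis}.

The simplest complete proof that we know of is due to Schieler and Cuff \cite{schieler-cuff}, who also treat noisy observations and stronger payoff criteria. They use a stochastic likelihood encoder and two approximations in total variation. The first replaces the system by an idealized one with a uniform message. The second shows that the observations of the adversary look memoryless given the message. These come from the soft covering lemma and a superposition version of it. Random binning \cite{yassaee} offers another route to approximations of this kind.

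We show that the theorem needs neither approximation. In a memoryless system, a successful attack has exponentially small probability. It is therefore enough to bound the true distribution from above by $2^{o(n)}$ times a memoryless one, after discarding an unlikely event. Such a bound is easy when the key rate is slightly \emph{below} the soft covering threshold. The probability of a transcript is a sum over keys, and soft covering shows that the many terms of this sum average out. Below the threshold a union bound leaves just one term, whose size is given by typicality. The whole achievability proof uses the inequalities of Markov and Chebyshev, a union bound, and a Chernoff bound. It quotes no coding lemma.

The ingredients are familiar. The layered codebook and the randomizing decoder follow \cite{cuff-foil,schieler-cuff}, and the covering and packing estimates are textbook arguments \cite{elgamal-kim}. Keeping the randomness just within what an eavesdropper could decode is Wyner's device for the wiretap channel \cite{wyner}. Absorbing a subexponential factor into an exponential bound is routine in the method of types \cite{csiszar-korner}, and our Chernoff bound is the one behind Azuma's inequality \cite{azuma}. Gossner and Tomala \cite{gossner-tomala} analyze related games with limited secret correlation by means of entropy and types. What we contribute is the pointwise bound (\ref{eq domination}) and the observation that it can take the place of channel synthesis.

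The theorem is stated in Section \ref{section main result}. The converse in Section \ref{section converse} is essentially that of \cite{cuff-foil} and is included for completeness. The new argument is in Section \ref{section achievability}. Its encoder is deterministic, which Schieler and Cuff considered likely to suffice but did not prove \cite[Sec.~II]{schieler-cuff}. (See \cite{hamdi} for encoder derandomization in a related problem.) Section \ref{section limited adversary}, which the main proof does not use, extends achievability to noisy observations, for expected payoff and with a strict inequality on the key rate.

\section{Problem Statement}
\label{section problem statement}

The model is that of \cite{cuff-foil}. As in \cite{schieler-cuff}, the alphabets $\mathcal X$, $\mathcal Y$, $\mathcal Z$ are finite. The payoff $\pi(x,y,z)$ is real-valued, logarithms are to base 2, and $[t]=\{1,\dots,\lfloor t\rfloor\}$. A block of length $n$ at rates $R_0,R\geq 0$ involves the following.
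\begin{itemize}
\item Source: $X^n$, i.i.d.\ according to $p_0$.
\item Key: $K$, uniform on $[2^{nR_0}]$ and independent of $X^n$.
\item Encoder (Node A): sends $J\in[2^{nR}]$ according to $p(j|x^n,k)$.
\item Decoder (Node B): at step $i$, plays $Y_i$ according to $p(y_i|j,k,x^{i-1},y^{i-1},z^{i-1})$.
\item Adversary: at step $i$, plays $Z_i$ according to $p(z_i|j,x^{i-1},y^{i-1},z^{i-1})$.
\end{itemize}
A \emph{scheme} consists of a block length, an encoder, and a decoder. The adversary knows the scheme, so the value that the system can guarantee is
\begin{equation*}
\Pi_{p_0}(R_0,R)=\sup\,\min\;\E\,\frac1n\sum_{i=1}^n\pi(X_i,Y_i,Z_i),
\end{equation*}
where the supremum is over schemes and the minimum is over strategies of the adversary.

We write $S=(X,Y)$ for the pair disclosed after each step, and $\pi(s,z)$ for $\pi(x,y,z)$. A deterministic strategy is a list of functions $z_i(j,s^{i-1})$. Every strategy is a mixture of these, since the adversary can toss his coins in advance.

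\section{Main Result}
\label{section main result}

\begin{theorem}[Cuff \cite{cuff-foil}]
\label{theorem main result}
For finite alphabets, a real-valued payoff $\pi$, and all $R_0,R\geq0$,
\begin{equation*}
\Pi_{p_0}(R_0,R)=\max_{p\in\mathcal P}\;\min_{z(u)}\;\E\,\pi(X,Y,z(U)),
\end{equation*}
where $X\sim p_0$ and $\mathcal P$ is the set of distributions $p(y,u,v|x)$, with $U$ and $V$ taking finitely many values, such that
\begin{align*}
p(y|u,v,x)&=p(y|u,v),\\
R_0&\geq I(X,Y;V|U),\\
R&\geq I(X;U,V).
\end{align*}
\end{theorem}

The proof gives a little more. For each $\epsilon>0$ it yields a scheme with a deterministic encoder and a decoder of the form $\{p(y_i|j,k)\}$ such that, against every strategy, the realized average payoff exceeds $\Pi_{p_0}(R_0,R)-\epsilon$ with probability at least $1-\epsilon$.

\section{Converse}
\label{section converse}

\begin{IEEEproof}
Fix a scheme and put $U_i=(J,S^{i-1})$. Node B may react to the adversary, so we choose the strategy before defining the auxiliary variables. Once the rules $z_1,\dots,z_{i-1}$ are chosen, the law of $(U_i,S_i)$ is determined. Let $z_i(U_i)$ minimize $\E[\pi(S_i,z)|U_i]$ over $z$.

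Under this strategy, $Y^i$ is generated from $(J,K,X^{i-1})$ and the private randomness of Node B. Hence
\begin{equation}
\label{eq markov}
I(X_i;Y^i|J,K,X^{i-1})=0.
\end{equation}
Let $Q$ be uniform on $[n]$ and independent of everything else. Set $S=S_Q$, $U=(U_Q,Q)$, and $V=K$. Then $X\sim p_0$ is independent of $Q$, and (\ref{eq markov}) gives the Markov chain $X-(U,V)-Y$. The rates satisfy
\begin{align*}
nR_0&\geq I(S^n;K|J)\\
&=\sum_{i=1}^n I(S_i;K|U_i)=nI(S;V|U),\\
nR&\geq I(X^n;J|K)=I(X^n;J,K)\\
&=\sum_{i=1}^n I(X_i;J,K,X^{i-1})\\
&=\sum_{i=1}^n I(X_i;U_i,K)=nI(X;U,V),
\end{align*}
where the last line uses (\ref{eq markov}). So this distribution lies in $\mathcal P$. By construction, the chosen strategy holds the expected payoff to $\min_{z(u)}\E\,\pi(S,z(U))$.

It remains to see that the maximum over $\mathcal P$ exists. By Carath\'eodory's theorem, a convex combination of points in $\mathbb R^d$ equals a convex combination of at most $d+1$ of them. Keeping $p(s,v|u)$ fixed, we can therefore reweight $p(u)$ onto at most $|\mathcal X|+3$ values while preserving $p_0$, $H(X|U,V)$, $I(S;V|U)$, and the objective. Next, for each $u$, keep $p(s|u,v)$ fixed and reweight $p(v|u)$ onto at most $|\mathcal X||\mathcal Y|+2$ values while preserving $p(s|u)$, $H(X|V,U=u)$, and $H(S|V,U=u)$. Relabel these values in an alphabet common to all $u$. Both steps preserve the Markov chain, the rates, and the objective. On alphabets of these sizes $\mathcal P$ is nonempty and compact, and the objective is continuous.
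\end{IEEEproof}

\section{Achievability}
\label{section achievability}

\begin{IEEEproof}
Fix $p\in\mathcal P$. Write $W=(U,V)$ and
\begin{gather*}
a=I(X;W),\qquad b=I(S;V|U),\\
\Pi^*=\min_{z(u)}\E\,\pi(S,z(U)).
\end{gather*}
Fix $\theta<\Pi^*$ and $\eta\in(0,1)$, and let $\Delta=n^{2/3}$. Bold letters denote sequences of length $n$, on which $p$ is the product distribution. Call $(\bs,\bw)$ \emph{typical} if
\begin{align}
2^{na-\Delta}&\leq\frac{p(\bx|\bw)}{p(\bx)}\leq2^{na+\Delta},\label{eq typical a}\\
2^{nb-\Delta}&\leq\frac{p(\bs|\bw)}{p(\bs|\bu)}\leq2^{nb+\Delta}.\label{eq typical b}
\end{align}
A condition fails if its ratio is undefined. Under $p$, the logarithms of the two ratios are sums of $n$ bounded i.i.d.\ terms, with means $a$ and $b$ per term. By Chebyshev's inequality, the probability $\delta_n$ of an atypical pair tends to zero.

Say that $\bw$ \emph{matches} $\bx$ if drawing $\bY\sim p(\cdot|\bw)$ makes $((\bx,\bY),\bw)$ typical with probability at least $1-\eta$. In particular, a match satisfies (\ref{eq typical a}).

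\medskip\noindent{\em The scheme:}
Let $N=\lceil2^{nb-2\Delta}\rceil$. If $a>0$, let
\begin{equation*}
M=\lceil2^{na+2\Delta}\rceil,\qquad m=\lceil(\log M)/a\rceil.
\end{equation*}
If $a=0$, let $M=1$ and $m=n$. In both cases $n\leq m\leq n+O(\Delta)$, $M\leq2^{mR}$, and $N\leq2^{mR_0}$. We use block length $m$, code for the first $n$ steps, and let Node B play a fixed action in the rest.

From now on $K\in[N]$ denotes the key reduced modulo $N$. The original key is uniform on at least $N$ values, so $\Prob(K=k)\leq2/N$.

Independently for each $j\in[M]$, draw $\bu(j)\sim p(\bu)$, and then draw $\bv(j,k)\sim p(\cdot|\bu(j))$ independently for each $k\in[N]$. Put $\bw(j,k)=(\bu(j),\bv(j,k))$. Node A sends the first $J$ for which $\bw(J,K)$ matches $\bX$, or $J=1$ if there is none. Node B plays $\bY\sim p(\cdot|\bw(J,K))$.

Let $G$ be the event that $(\bS,\bw(J,K))$ is typical and that $(\bS,\bw(J,k))$ violates (\ref{eq typical b}) for every $k\neq K$. This event does not involve the adversary.

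\medskip\noindent{\em Step 1: $G$ is likely.}
In this step probabilities include the random codebook. Let $q(\bx)$ be the total mass that $p(\bw|\bx)$ gives to the matches of $\bx$. The chain $X-W-Y$ and Markov's inequality give
\begin{equation*}
\E[1-q(\bX)]\leq\delta_n/\eta\to0.
\end{equation*}
By (\ref{eq typical a}) and Bayes' rule, a match has $p(\bw)\geq2^{-na-\Delta}p(\bw|\bx)$. Given $\bX$ and $K$, the $M$ words $\bw(j,K)$ are i.i.d.\ according to $p(\bw)$. So for $a>0$, the probability that none of them matches is at most
\begin{equation*}
\E\left(1-2^{-na-\Delta}q(\bX)\right)^M\leq\E\,e^{-2^{\Delta}q(\bX)}\to0.
\end{equation*}
For $a=0$ we have $p(\bw)=p(\bw|\bx)$, and that probability is $\E[1-q(\bX)]\to0$. Given a match, typicality fails with probability at most $\eta$.

The words $\bv(j,k)$ with $k\neq K$ play no part in producing $(J,\bS)$. Thus, given $(K,J,\bS,\bu(J))$, each $\bv(J,k)$ with $k\neq K$ still has law $p(\cdot|\bu(J))$. By Bayes' rule, any $\bv$ satisfying (\ref{eq typical b}) has
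\begin{equation*}
p(\bv|\bu)\leq2^{-nb+\Delta}p(\bv|\bu,\bs).
\end{equation*}
Summing over $\bv$ and over the wrong keys, we find that some wrong key satisfies (\ref{eq typical b}) with probability at most $(N-1)2^{-nb+\Delta}\leq2^{-\Delta}$. Altogether,
\begin{equation}
\label{eq good}
\Prob(G^c)\leq\eta+o(1).
\end{equation}

\medskip\noindent{\em Step 2: No transcript is too likely.}
Fix a codebook $\mathcal C$, and write $\Prob_{\mathcal C}$ for probability given $\mathcal C$. On $G$, the transcript $(j,\bs)$ determines the key, as the only $k$ for which $\bw=\bw(j,k)$ satisfies (\ref{eq typical b}). This $\bw$ also satisfies (\ref{eq typical a}). Therefore, for any transcript that can occur on $G$,
\begin{align}
\Prob_{\mathcal C}(G,\,J=j,\,&\bS=\bs)\nonumber\\
&\leq\frac2N\,p(\bx)\,p(\by|\bw)\label{eq one key}\\
&\leq\frac2N\,2^{-na+\Delta}\,p(\bs|\bw)\label{eq reverse}\\
&\leq\frac2N\,2^{nb-na+2\Delta}\,p(\bs|\bu(j))\nonumber\\
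&\leq\frac{2^{6\Delta+2}}{M}\,p(\bs|\bu(j)).\label{eq domination}
\end{align}
Here (\ref{eq reverse}) uses (\ref{eq typical a}) and $X-W-Y$, the next line uses (\ref{eq typical b}), and the last uses $N\geq2^{nb-2\Delta}$ and $M\leq2^{na+2\Delta+1}$. For all other transcripts the bound (\ref{eq domination}) is trivial.

\medskip\noindent{\em Step 3: No attack succeeds.}
For $\lambda>0$ define
\begin{equation*}
\phi(u)=\max_z\sum_s p(s|u)\,e^{\lambda(\theta-\pi(s,z))}.
\end{equation*}
Expanding the exponential gives
\begin{equation*}
\rho\triangleq\E\,\phi(U)=1-\lambda(\Pi^*-\theta)+O(\lambda^2).
\end{equation*}
Fix $\lambda$, independent of $n$, so that $\rho<1$.

Take any deterministic strategy $z_i=z_i(j,s^{i-1})$, which may depend on $\mathcal C$. Let $B$ be the event $\sum_{i=1}^n\pi(S_i,Z_i)\leq n\theta$. Its indicator is at most $\prod_i e^{\lambda(\theta-\pi(S_i,Z_i))}$. For each $j$,
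\begin{equation*}
\sum_{\bs}\prod_{i=1}^n p(s_i|u_i(j))\,e^{\lambda(\theta-\pi(s_i,z_i))}\leq\prod_{i=1}^n\phi(u_i(j)).
\end{equation*}
To see this, sum over $s_n$, then over $s_{n-1}$, and so on, noting that $z_i$ does not depend on $s_i,\dots,s_n$. Combining this with (\ref{eq domination}) yields
\begin{equation*}
\Prob_{\mathcal C}(B)\leq\Prob_{\mathcal C}(G^c)+\frac{2^{6\Delta+2}}{M}\sum_{j=1}^M\prod_{i=1}^n\phi(u_i(j)).
\end{equation*}
The right side does not depend on the strategy, so the bound holds for randomized strategies too. By (\ref{eq good}), its mean over codebooks is at most
\begin{equation*}
\eta+o(1)+2^{6\Delta+2}\rho^n=\eta+o(1).
\end{equation*}
Hence, for large $n$, some codebook has $\Prob_{\mathcal C}(B)\leq2\eta$ against every strategy.

Since $\pi$ is bounded, the last $m-n$ steps change the average payoff by $o(1)$. The expected average payoff is thus at least $\theta-2\eta(|\theta|+\max|\pi|)-o(1)$. Let $n\to\infty$, then $\eta\to0$ and $\theta\to\Pi^*$.
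\end{IEEEproof}

\section{Limited Adversary}
\label{section limited adversary}

Weaker adversaries are considered in \cite{cuff-foil,schieler-cuff}, and the argument above applies to them as well. Suppose that each $(X_i,Y_i)$ passes through a memoryless channel $p(d|x,y)$ with a finite output alphabet, and that the adversary plays according to $p(z_i|j,d^{i-1},z^{i-1})$. Apart from the deterministic encoder, the following is the achievability result of \cite[Thm.~1]{schieler-cuff} for expected payoff, stated there for separate channels from $X$ and $Y$.

\begin{theorem}
\label{theorem limited}
Let $X-(U,V)-Y$ be a Markov chain on finite alphabets with $X\sim p_0$, and let $D$ be the channel output for $(X,Y)$. If $R\geq I(X;U,V)$ and $R_0>I(D;V|U)$, then schemes with deterministic encoders guarantee against this adversary any expected average payoff below $\min_{z(u)}\E\,\pi(X,Y,z(U))$.
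\end{theorem}

\begin{IEEEproof}
We make the payoff a function of the disclosed symbols by random sampling and reweighting, as in label-efficient prediction \cite{label}. Let $F,F_1,F_2,\dots$ be Bernoulli($\gamma$), independent of each other and of everything else. Redefine $S$ as $(1,D,X,Y)$ if $F=1$ and as $(0,D)$ if $F=0$, and likewise $S_i$. For small $\gamma>0$,
\begin{equation*}
I(S;V|U)\leq I(D;V|U)+\gamma\log(|\mathcal X||\mathcal Y|)\leq R_0.
\end{equation*}
Put $\pi'(S,z)=F\pi(X,Y,z)/\gamma$. Since $F_i$ is independent of $(X_i,Y_i,Z_i)$, replacing $\pi$ by $\pi'$ changes no expected payoff. It also leaves $\Pi^*$ unchanged. So it suffices to treat the payoff $\pi'$ and the stronger adversary who sees $S^{i-1}$.

Repeat Section \ref{section achievability} with this $S$ and $\pi'$. Conditions (\ref{eq typical a}) and (\ref{eq typical b}) now define typical triples $(\bx,\bs,\bw)$, and a match is defined by drawing $\bS\sim p(\cdot|\bx,\bw)$. Steps 1 and 3 are unchanged. In Step 2 the transcript still determines the key through (\ref{eq typical b}). The product $p(\bx)p(\by|\bw)$ in (\ref{eq one key}) is replaced by the sum of $p(\bx)p(\bs|\bx,\bw)$ over those $\bx$ that satisfy (\ref{eq typical a}). This sum is at most $2^{-na+\Delta}p(\bs|\bw)$, so (\ref{eq reverse}) and (\ref{eq domination}) hold as before.
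\end{IEEEproof}

The three limited adversaries of \cite{cuff-foil} correspond to $D=Y$, $D=X$, and constant $D$.

\section{Summary}
\label{section summary}

On finite alphabets, the optimal tradeoff among key, communication, and payoff is reached by a deterministic typicality encoder and a randomizing decoder. The key need not stay secret once the block is over. On the contrary, the fact that the transcript identifies the key is what bounds the probability of each transcript, and that bound suffices against every causal attack.

The approach through soft covering does give more than Theorem \ref{theorem main result} asks for, such as approximation in total variation and a payoff guarantee at each individual step \cite{schieler-cuff}. We make no such claims for the scheme given here.

\begin{thebibliography}{99}

\bibitem{shannon}
C.~E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol.~28, pp.~656--715, 1949.

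\bibitem{yamamoto}
H.~Yamamoto, ``Rate-distortion theory for the Shannon cipher system,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~3, pp.~827--835, 1997.

\bibitem{cuff-partial}
P.~Cuff, ``A framework for partial secrecy,'' arXiv:1008.0602, 2010.

\bibitem{cuff-foil}
P.~Cuff, ``Using a secret key to foil an eavesdropper,'' in \emph{Proc. Allerton Conf.}, 2010; posted to arXiv in March 2011.

\bibitem{cuff-synthesis}
P.~Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013; arXiv:1208.4415.

\bibitem{schieler-cuff}
C.~Schieler and P.~Cuff, ``Rate-distortion theory for secrecy systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~12, 2014; arXiv:1305.3905.

\bibitem{yassaee}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' arXiv:1203.0730, 2012.

\bibitem{elgamal-kim}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.

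\bibitem{wyner}
A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, pp.~1355--1387, 1975.

\bibitem{csiszar-korner}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.

\bibitem{azuma}
K.~Azuma, ``Weighted sums of certain dependent random variables,'' \emph{T\^ohoku Math. J.}, vol.~19, pp.~357--367, 1967.

\bibitem{gossner-tomala}
O.~Gossner and T.~Tomala, ``Secret correlation in repeated games with imperfect monitoring,'' \emph{Math. Oper. Res.}, vol.~32, no.~2, pp.~413--424, 2007.

\bibitem{hamdi}
Y.~Hamdi, A.~B. Wagner, and D.~G\"und\"uz, ``The rate-distortion-perception trade-off: The role of private randomness,'' arXiv:2404.01111, 2024.

\bibitem{label}
N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz, ``Minimizing regret with label efficient prediction,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, 2005.

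\end{thebibliography}

\end{document}
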